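# EXACT RATES OF UNIFORM EQUIVALENCE FOR TWO KERNEL-TYPE QUANTILE ESTIMATORS UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel-smoothed product-limit quantile function $Q_n$ is compared with its Riemann-sum approximation $Q_n^*$, uniformly on $[0,1]$. The lifetime and censoring distributions are continuous, and the kernel is a symmetric, unimodal, Lipschitz density with compact support. The largest $r$th mean of $|Q_n^*(p)-Q_n(p)|$, $r\ge1$, is determined for all $n\ge2$ and all bandwidths $h\le1/2$, up to constants depending only on $r$ and the kernel. This gives a necessary and sufficient condition for uniform mean equivalence and sharp forms of two theorems of Lio and Padgett. Under their power tail condition with exponent $\theta$ and a finite mean lifetime, the bandwidth $n^{-b}$ guarantees uniform mean equivalence exactly when $0<b\le\theta/2$, where $0<b<\theta/4$ was known to suffice. For the Koziol–Green model, the almost sure behavior is governed by a law of the iterated logarithm for the largest product-limit jump, which is proved with its exact constant.

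*Key words:* right censoring; kernel quantile estimator; mean equivalence; lower bound; product-limit jumps.

## 1. INTRODUCTION AND PRELIMINARIES

For a distribution function $G$, write $G^{-1}(p)=\inf\{x\ge0:G(x)\ge p\}$, $\bar G=1-G$ and $T_G=\sup\{x:G(x)<1\}$. A kernel estimator of $G^{-1}(p)$ averages the sample quantile function near $p$, and the average is often replaced by a sum. Yang (1985) and Sheather and Marron (1990) compared the two forms for complete samples. Padgett (1986) studied their analogues $Q_n$ and $Q_n^*$ for right-censored data and gave conditions for almost sure equivalence. Lio, Padgett and Yu (1986) did the same for mean square equivalence.

Lio and Padgett (1987, Theorems 3.1 and 3.2) made the effect of censoring explicit. Suppose that the lifetime distribution $F_0$ and the distribution $F$ of the observed times satisfy $\bar F_0\le\phi(\bar F)$ in the right tail. When the lifetime has a finite first or second moment, they bounded the mean or root mean square of $Q_n^*(p)-Q_n(p)$, uniformly in $p$, by
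$$O\big(\phi(d(\log\log n/n)^{1/2})\,h_n^{-2}\big),\tag{1.1}$$
where $d$ is a constant. The later work known to the author, such as Xiang (1995), concerns quantiles away from $p=1$, and gives neither a sharper bound on all of $[0,1]$ nor a lower bound.

The proof of (1.1) bounds each jump of the product-limit estimator by its uniform error, whose rate is taken from Csörgő and Horváth (1983). That error is at least of order $n^{-1/2}$, while the jumps can be much smaller. In this paper the jumps are estimated directly. Section 2 gives matching upper and lower bounds for every continuous model. Section 3 finds the best possible replacement for (1.1) when $\phi$ is regular, and Section 4 treats almost sure equivalence.

Let $X_1^0,X_2^0,\dots$ be independent nonnegative lifetimes with distribution function $F_0$, and let $Q^0=F_0^{-1}$. The censoring times $U_i\in[0,\infty]$ are independent of each other and of the lifetimes, with distribution function $H$. The case $H\equiv0$ is that of no censoring. One observes $X_i=X_i^0\wedge U_i$ and $\Delta_i=I\{X_i^0\le U_i\}$ for $i\le n$, so that $\bar F=\bar F_0\bar H$. It is assumed throughout that

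(F.1) $F_0$ and $H$ are continuous on the real line.

Let $Z_1<\dots<Z_n$ be the ordered $X_i$, with $Z_0=0$, and let $\delta_j$ be the indicator attached to the $j$th *largest* observation. As in Lio and Padgett (1987), the product-limit estimator puts its remaining mass at $Z_n$. The mass that it gives to the $k$ largest observations is then
$$M_k=\prod_{j=k+1}^n(1-\delta_j/j),\quad 1\le k\le n,\qquad M_0=0.$$
Put $S_i=1-M_{n-i}$ and $s_i=S_i-S_{i-1}$, and let $\hat Q_n(t)=Z_i$ for $S_{i-1}<t\le S_i$. For a kernel $K$ and bandwidth $h$, the two estimators are
$$Q_n(p)=\frac1h\int_0^1\hat Q_n(t)K\Big(\frac{t-p}h\Big)dt,\qquad Q_n^*(p)=\frac1h\sum_{i=1}^nZ_is_iK\Big(\frac{S_i-p}h\Big).$$
Write $D_n=Q_n^*-Q_n$.

For $k\ge1$, $M_k$ is nondecreasing and $M_k/k$ is nonincreasing. Each jump $M_k-M_{k-1}$ is either $0$ or $M_k/k$. Hence the positive jumps grow toward the right, and the largest is $J_n=M_1$.

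The population counterpart of $M_k$ is $\pi(k/n)$, where
$$\pi(x)=\bar F_0(F^{-1}(1-x)),\qquad0<x\le1.$$
Note that $\pi(1)=1$, and that $\pi(\bar F(t))=\bar F_0(t)$ for $t<T_F$. Since $\pi$ is nondecreasing and $\pi(x)/x=1/\bar H(F^{-1}(1-x))$ is nonincreasing,
$$\min(1,y/x)\le\pi(y)/\pi(x)\le\max(1,y/x).\tag{1.2}$$

The following conditions are used as indicated:

(h.1) $0<h_n\le1/2$ and $h_n\to0$;

(K.1) $K$ is a probability density vanishing outside $[-1,1]$;

(K.2) $K$ is even;

(K.3) $K$ is Lipschitz with constant $\Gamma$;

(K.4) $K$ is positive and nonincreasing on $[0,1)$.

Other compact supports are covered by rescaling $h$. The triangular, Epanechnikov and biweight kernels satisfy all four kernel conditions. Below, $\|Y\|_r=(E|Y|^r)^{1/r}$, and $\sup_p$ is taken over $[0,1]$.

## 2. EXACT ORDER OF THE MEAN DIFFERENCE

Let $\tau_n=F^{-1}(1-1/n)$, $\pi_n=\pi(1/n)$ and $\mu_{n,r}=\{E(X_1^r\mid X_1>\tau_n)\}^{1/r}$. Thus $\pi_n$ is the probability of surviving beyond the typical largest observation. Define
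$$\rho_{n,r}(h)=\frac1{h^2}\left\{\mu_{n,r}\,\pi_n(\pi_n\wedge h)+\frac1n\int_{\pi_n\wedge h}^h\frac{Q^0(1-u)}{\bar H(Q^0(1-u))}\,du\right\}.$$

**THEOREM 2.1.** Suppose (K.1)–(K.4) hold and $r\ge1$. There are positive constants $c$ and $C$, depending only on $K$ and $r$, such that for all $F_0$ and $H$ satisfying (F.1), all $n\ge2$ and all $0<h\le1/2$,
$$c\,\rho_{n,r}(h)\le\sup_{1-2h\le p\le1}\|D_n(p)\|_r\le\big\|\sup_p|D_n(p)|\big\|_r\le C\rho_{n,r}(h).$$
The upper bound requires only (K.1) and (K.3). Infinite values are allowed.

The lower bound concerns uniformity in $p$. At a fixed $p<1$ the difference may be smaller. Call the estimators *uniformly equivalent in $r$th mean* if $\sup_p\|D_n(p)\|_r\to0$ when $h=h_n$.

**COROLLARY 2.1.** Under (h.1) and (K.1)–(K.4), uniform equivalence in $r$th mean holds if and only if $\rho_{n,r}(h_n)\to0$. The condition $\pi_n/h_n\to0$ is always necessary, and it is sufficient if $T_F<\infty$.

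**PROOF.** For $u>\pi_n$ one has $Q^0(1-u)\le\tau_n\le\mu_{n,r}$. Also $n\bar H(\tau_n)=1/\pi_n$. Hence
$$\tau_2\min(1,\pi_n/h)^2\le\rho_{n,r}(h)\le\mu_{n,r}\pi_n/h,$$
where $\tau_2>0$ and $\mu_{n,r}\le T_F$. ∎

In particular, the assumption $T_{F_0}\le T_H$ of Lio and Padgett cannot be dropped, since without it $\pi_n\ge\bar F_0(T_H)>0$.

As an example, let $\bar F_0(t)=e^{-t}$, $\bar H(t)=e^{-\gamma t}$ and $\theta=1/(1+\gamma)$, and take $h_n=n^{-b}$ with $0<b<\theta$. The exact order of the difference is then
$$\frac{\log n}{nh_n^{1+\gamma}}\quad(\gamma<1),\qquad\frac{(\log n)^2}{nh_n^2}\quad(\gamma=1),\qquad\frac{\log n}{n^{2\theta}h_n^2}\quad(\gamma>1).$$
It changes form when half of the observations are censored.

Four lemmas are needed for Theorem 2.1. Let $\hat\sigma(u)=M_k-M_{k-1}$ for $M_{k-1}<u\le M_k$, and put
$$B_n=h^{-2}\int_0^h\hat Q_n(1-u)\,\hat\sigma(u)\,du.$$
The first lemma holds for each sample. It shows that the errors in the Riemann sum cannot cancel at all $p$ simultaneously.

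**LEMMA 2.1.** Let $h\le1/2$. Under (K.1) and (K.3), $\sup_p|D_n(p)|\le2\Gamma B_n$. Under (K.1)–(K.4),
$$B_n\le\frac{16\Gamma}{K(0)^2}|D_n(1)|+4\int_0^2|D_n(1-hv)|\,dv.$$

**PROOF.** Put $a_k=M_k/h$. On the cell $(a_{k-1},a_k]$ define
$$m(y)=Z_{n-k+1}(a_k-a_{k-1}),\qquad g(y)=Z_{n-k+1}(a_k-y),$$
and let both functions vanish for $y>1/h$. Then $0\le g\le m$, the function $m$ is nonincreasing, and $B_n=\int_0^1m$. By Fubini's theorem,
$$D_n(1-hv)=\sum_kZ_{n-k+1}\int_{a_{k-1}}^{a_k}[K(v-a_{k-1})-K(v-y)]\,dy=\int_0^\infty K'(v-y)g(y)\,dy.$$
The absolute value of the right side is at most $\Gamma\int_0^2m\le2\Gamma B_n$.

For the second assertion, let $G(v)=\int_0^\infty K(v-y)g(y)\,dy$, so that
$$G(0)=G(2)-\int_0^2D_n(1-hv)\,dv.\tag{2.1}$$
On each cell, $K$ and $g$ are nonincreasing and $g$ has average $m/2$. Chebyshev's integral inequality, applied first on each cell and then on $[0,1]$, gives
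$$G(0)\ge\tfrac12\int_0^1Km\ge\tfrac14B_n.$$
Also $G(2)\le m(1)$, because $K(2-y)=0$ for $y\le1$.

To bound $m(1)$, take $\eta=K(0)/(2\Gamma)\le1/2$. The set where $g<\eta m$ is the final fraction $\eta$ of each cell, so its intersection with $(0,1]$ has measure at most $\eta$. Since $\int_0^1|K'|=K(0)$,
$$D_n(1)=\int_0^1|K'|\,g\ge\eta\,m(1)\{K(0)-\Gamma\eta\}=\frac{K(0)^2}{4\Gamma}m(1).$$
Substitution in (2.1) gives the result. ∎

Write $\langle x\rangle=\max(x,1/x)$ and
$$R_n=\max_{1\le k\le n}\langle M_k/\pi(k/n)\rangle.$$
Bounds in probability for the ratio of the estimated to the true survival function go back to Gill (1980); see also Zhou (1991). All moments are needed here. They come from a family of martingales whose member $\nu=1$ is Gill's.

**LEMMA 2.2.** There is an absolute constant $C_0$ such that $\|R_n\|_\lambda\le C_0\lambda$ for $\lambda\ge1$, and $\|J_n\|_\lambda\le C_0\pi(\lambda/n)$ for $1\le\lambda\le n$.

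**PROOF.** Condition on the $n-j$ smallest observations and their indicators, and let $t=Z_{n-j}$. The remaining $j$ observations are distributed as an ordered sample conditioned to exceed $t$. Since $P(X_1\in dx,\Delta_1=1)=\bar H(x)\,dF_0(x)$, for real $\nu<j$ the conditional mean of $(1-\nu\delta_j/j)\bar F_0(Z_{n-j+1})^{-\nu}$ is
$$\bar F(t)^{-j}\int_t^{T_F}\bar F^{j-1}\bar F_0^{-\nu}\,(j\,dF-\nu\bar H\,dF_0)=-\bar F(t)^{-j}\int_t^{T_F}d(\bar F^j\bar F_0^{-\nu})=\bar F_0(t)^{-\nu}.$$
The term at $T_F$ vanishes because $\bar F\le\bar F_0\le1$.

Let $k_0=\min(n,\lceil8\lambda\rceil)$ and $R'=\max_{k_0\le k\le n}\langle M_k/\pi(k/n)\rangle$. If $k_0=n$, then $R'=1$. Otherwise take $\nu=\pm4\lambda$. By the computation above,
$$\Pi_k=\bar F_0(Z_{n-k})^{-\nu}\prod_{j=k+1}^n(1-\nu\delta_j/j),\qquad k=n,n-1,\dots,k_0,$$
is a positive martingale with mean one. The inequality $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$ gives
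$$\{M_k/\bar F_0(Z_{n-k})\}^\nu\le e^{(\nu^2+|\nu|)/k_0}\,\Pi_k\le e^{4\lambda}\Pi_k.$$
The maximal inequality, applied for both signs of $\nu$, yields
$$P\Big(\max_{k\ge k_0}\langle M_k/\bar F_0(Z_{n-k})\rangle>ey\Big)\le2y^{-4\lambda}.$$

Regarding the $X_i$ as an uncensored sample from $F$ gives the same bound for $\max_{k\ge k_0}\langle k/\{n\bar F(Z_{n-k})\}\rangle$. By (1.2), $R'$ is at most the product of these two maxima. Thus $P(R'>e^2y)\le4y^{-2\lambda}$, and integration gives $\|R'\|_\lambda\le5e^2$.

For $k<k_0$, both $M_k/M_{k_0}$ and $\pi(k/n)/\pi(k_0/n)$ lie in $[1/k_0,1]$. Hence $R_n\le k_0R'\le9\lambda R'$. Finally, $J_n\le M_{k_0}\le R'\pi(k_0/n)\le9R'\pi(\lambda/n)$. ∎

**LEMMA 2.3.** If an observation is added to a nonempty sample and becomes its $l$th largest, then the logarithm of the largest jump changes by at most $\min(\log2,\,2/l)$ in absolute value.

**PROOF.** One has $-\log J_n=\sum_{j\ge2}\delta_jw_j$, where $w_j=-\log(1-1/j)$ is decreasing. If $l\ge2$, the new observation adds between $0$ and $w_l$ to this sum. The shift of the later ranks subtracts between $0$ and $\sum_{j\ge l}(w_j-w_{j+1})=w_l$. If $l=1$, the former maximum enters the sum, and the same statements hold with $w_2$. Finally, $w_{l\vee2}\le\min(\log2,2/l)$. ∎

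The population counterpart of $\hat\sigma$ is the nonincreasing function
$$\sigma(u)=\sup\{\pi(x)/(nx):1/n\le x\le1,\ \pi(x)\ge u\},\qquad0<u\le1.\tag{2.2}$$
It equals $\pi_n$ for $u\le\pi_n$. For $u>\pi_n$ the supremum is attained at $x=\bar F(t)$, where $t$ is the largest solution of $\bar F_0(t)=u$. So $\sigma(u)=1/\{n\bar H(Q^0(1-u))\}$ for all but countably many $u>\pi_n$, and
$$h^2\rho_{n,r}(h)=\int_0^{\pi_n\wedge h}\mu_{n,r}\,\sigma(u)\,du+\int_{\pi_n\wedge h}^hQ^0(1-u)\,\sigma(u)\,du.\tag{2.3}$$
Let $W(x)=\int_0^x\sigma$ and $\hat W(x)=\int_0^x\hat\sigma$.

**LEMMA 2.4.** On $[0,1]$, $\ W/(2R_n^2)\le\hat W\le R_n^2W$.

**PROOF.** Note that $\hat\sigma(u)=\max\{M_k/k:M_k\ge u\}$. If $M_k\ge u$, then $\pi(k/n)\ge u/R_n$ and $M_k/k\le R_n\pi(k/n)/k$. Therefore $\hat\sigma(u)\le R_n\sigma(u/R_n)$.

Conversely, suppose $1/n\le x\le1$ and $\pi(x)\ge u$. Then $k=\lceil nx\rceil\le2nx$ satisfies $M_k\ge\pi(x)/R_n\ge u/R_n$. Therefore $\sigma(u)\le2R_n\hat\sigma(u/R_n)$. Integrate both inequalities and use $R_n\ge1$. ∎

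**PROOF OF THEOREM 2.1.** Put $I_1=\mu_{n,r}\pi_n(\pi_n\wedge h)$ and
$$I_2=\int_0^{\tau_n}W(h\wedge\bar F_0(t))\,dt=\int_0^h\{Q^0(1-u)\wedge\tau_n\}\,\sigma(u)\,du.$$
By (2.3), $h^2\rho_{n,r}(h)\le I_1+I_2\le2h^2\rho_{n,r}(h)$. By Lemma 2.1 and Minkowski's inequality, it suffices to bound $\|h^2B_n\|_r$ above and below by multiples of $I_1+I_2$ that depend only on $r$.

Let $N_t$ be the number of observations exceeding $t$. Then
$$h^2B_n=\int_0^\infty\hat W(h\wedge M_{N_t})\,dt.\tag{2.4}$$
For $t<\tau_n$, $N_t$ is binomial with mean at least one. Hence $Y_t=N_t/\{n\bar F(t)\}$ satisfies $EY_t=1$, $EY_t^2\le2$ and $Ee^{Y_t}\le e^{e-1}$.

Let $N'$ be the number of $i\le n-1$ with $X_i>\tau_n$. Its moments are bounded uniformly in $n$. The pair $(R_{n-1},N')$ is independent of $X_n$, and Lemma 2.3 and (1.2) give
$$\pi_n/(2R_{n-1})\le J_n\le4R_{n-1}\pi_n.\tag{2.5}$$

*Upper bound.* For $t<\tau_n$, (1.2) gives $M_{N_t}\le R_n(1+Y_t)\bar F_0(t)$. Since $W$ is concave and $W(0)=0$, Lemma 2.4 gives
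$$\hat W(h\wedge M_{N_t})\le R_n^3(1+Y_t)\,W(h\wedge\bar F_0(t)).$$
By Lemma 2.2 and the Minkowski and Cauchy–Schwarz inequalities, the part of (2.4) over $[0,\tau_n)$ has $L^r$ norm at most $C_rI_2$.

For $t\ge\tau_n$, use $\hat W(h\wedge M_{N_t})\le N_tJ_n(J_n\wedge h)$. The remaining part of (2.4) is therefore at most
$$J_n(J_n\wedge h)\sum_{i\le n}X_iI\{X_i>\tau_n\}.$$
By Hölder's inequality, exchangeability and (2.5), its $r$th moment is at most
$$\{16\pi_n(\pi_n\wedge h)\}^r\,E\big[R_{n-1}^{2r}(1+N')^{r-1}\big]\;nE\big[X_n^rI\{X_n>\tau_n\}\big]\le C_rI_1^r.$$

*Lower bound.* By Lemma 2.2 there is an absolute constant $a\ge1$ with $P(R_k>a)\le1/16$ for all $k$. The definition of $B_n$ gives $h^2B_n\ge Z_nJ_n(J_n\wedge h)$. Consider the $n$ disjoint events on which a specified observation is the only one above $\tau_n$. Exchangeability, (2.5) and $P(N'=0)\ge e^{-1}$ give
$$E(h^2B_n)^r\ge(2a)^{-2r}I_1^r\,P(N'=0,\ R_{n-1}\le a)\ge\tfrac14(2a)^{-2r}I_1^r.$$

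For $t<\tau_n$, the Paley–Zygmund inequality gives $P(Y_t\ge1/2)\ge1/8$. So with probability at least $1/16$, both $Y_t\ge1/2$ and $R_n\le a$. On this event $M_{N_t}\ge\bar F_0(t)/(2a)$ by (1.2). Lemma 2.4 and concavity then give
$$\hat W(h\wedge M_{N_t})\ge W(h\wedge\bar F_0(t))/(4a^3).$$
Taking expectations in (2.4) gives $\|h^2B_n\|_r\ge I_2/(64a^3)$. The two lower bounds together complete the proof. ∎

## 3. SHARP RATES OF MEAN EQUIVALENCE

Let $\phi$ be continuous and strictly increasing on $[0,1]$, with $\phi(0)=0$, $\phi(1)=1$ and $\phi(x)/x$ nonincreasing. Consider the condition

(F.2) $\bar F_0(t)\le A\,\phi(\bar F(t))$ for all $t$, for some constant $A\ge1$.

When $T_{F_0}\le T_H$, it is enough that such an inequality hold near $T_{F_0}$, as Lio and Padgett assume. For $1\le\alpha<\infty$, let $\alpha'$ be the conjugate exponent, and put
$$\sigma_n^\phi(u)=\min\Big\{\phi(1/n),\ \frac u{n\phi^{-1}(u)}\Big\},\qquad\beta_n=h_n^{-2}\,\|\sigma_n^\phi\|_{L^{\alpha'}(0,h_n)}.$$
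For $\alpha=1$ this is $\beta_n=\phi(1/n)h_n^{-2}$, which should be compared with (1.1).

**THEOREM 3.1.** Assume (h.1), (K.1) and (K.3), and let $1\le r\le\alpha<\infty$. In (b) and (c), assume also (K.2) and (K.4).

(a) If (F.2) holds and $E(X_1^0)^\alpha<\infty$, then $\|\sup_p|D_n(p)|\|_r=o(\beta_n)$.

(b) Suppose $h_n\ge\phi(1/n)$ for large $n$. For any $\varepsilon_n>0$ with $\liminf\varepsilon_n=0$, there is a continuous model with $\bar F_0=\phi(\bar F)$ and $E(X_1^0)^\alpha<\infty$ for which
$$\limsup_{n\to\infty}\frac{\sup_pE|D_n(p)|}{\varepsilon_n\beta_n}=\infty.$$

(c) Uniform equivalence in $r$th mean holds for every model in (a) if and only if $\beta_n$ is bounded.

**PROOF.** (a) The function $\sigma_n^\phi$ is (2.2) with $\phi$ in place of $\pi$. Since $\pi\le A\phi$, it follows that $\sigma(u)\le A\sigma_n^\phi(u/A)$. Thus $\|\sigma\|_{L^{\alpha'}(0,h_n)}\le A^2h_n^2\beta_n$.

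For $t\ge\tau_n$ one has $\bar F(t)/\bar F(\tau_n)\le\bar F_0(t)/\bar F_0(\tau_n)$. Therefore
$$\pi_n\mu_{n,r}^\alpha\le\pi_n\mu_{n,\alpha}^\alpha\le\int_0^{\pi_n}Q^0(1-u)^\alpha\,du.$$
Hölder's inequality in (2.3) now gives
$$\rho_{n,r}(h_n)\le h_n^{-2}\|\sigma\|_{L^{\alpha'}(0,h_n)}\Big\{\int_0^{h_n\vee\pi_n}Q^0(1-u)^\alpha\,du\Big\}^{1/\alpha}.\tag{3.1}$$
The last factor tends to zero, and Theorem 2.1 applies.

(b) Let $f$ be continuous and strictly decreasing on $(0,1]$, with $f(1)=0$ and $f(0+)=\infty$. On $[0,\infty)$ define
$$\bar F_0=f^{-1},\qquad\bar H=\phi^{-1}(\bar F_0)/\bar F_0.$$
The function $\bar H$ is nonincreasing because $\phi(x)/x$ is nonincreasing. This is a continuous model with $Q^0(1-u)=f(u)$ and $\pi=\phi$. Since $\mu_{n,1}\ge f(\pi_n)$, (2.3) gives
$$h_n^2\rho_{n,1}(h_n)\ge\int_0^{h_n}f(u\vee\pi_n)\,\sigma_n^\phi(u)\,du.\tag{3.2}$$

It remains to choose $f$. For large $n$, let $f_n$ be proportional to $(\sigma_n^\phi)^{\alpha'-1}I_{(0,h_n]}$ if $\alpha>1$, and to $I_{(0,\pi_n]}$ if $\alpha=1$, with $\int f_n^\alpha=1$. Then $f_n$ is nonincreasing and constant on $(0,\pi_n]$, and $\int_0^{h_n}f_n\sigma_n^\phi=h_n^2\beta_n$. Choose large $n_1<n_2<\cdots$ with $\varepsilon_{n_k}\le4^{-k}$, and set
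$$\tilde f=\sum_k2^{-k}f_{n_k},\qquad f(u)=\log\frac1u+2\int_{1/2}^1\tilde f(uw)\,dw.$$
The function $\tilde f$ is nonincreasing, belongs to $L^\alpha$ and vanishes on $(1/2,1]$. So $f$ has the properties required above. Moreover $\tilde f(u)\le f(u)\le\log(1/u)+\tilde f(u/2)$, which shows that $f\in L^\alpha$. By (3.2),
$$\rho_{n_k,1}(h_{n_k})\ge2^{-k}\beta_{n_k}\ge2^k\varepsilon_{n_k}\beta_{n_k},$$
and Theorem 2.1 applies.

(c) Sufficiency follows from (a). Suppose that $\beta_n$ is unbounded. If $h_n\ge\phi(1/n)$ for large $n$, apply (b) with $\varepsilon_n=1/\beta_n$. Otherwise Corollary 2.1 shows that equivalence fails in the model built from $f(u)=\log(1/u)$. ∎

The regularity of $\phi$ is not needed merely to improve (1.1). Since $\sigma\le\pi_n$, inequality (3.1) gives the bound $o(\phi(1/n)h_n^{-1-1/\alpha})$ for every $\phi$ allowed by Lio and Padgett.

Their example is, up to a constant factor, $\phi(x)=x^\theta$ with $\theta=1/(1+\gamma)$ and $\gamma\ge0$. Here $\sigma_n^\phi(u)=n^{-1}(u\vee n^{-\theta})^{-\gamma}$. Take $h_n=n^{-b}$ for large $n$, with $b>0$. If $b\ge\theta$, then $\beta_n$ is unbounded. If $b<\theta$ and $\alpha=2$, then $\beta_n^2$ has order
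$$n^{-2}h_n^{-3-2\gamma}\quad(\gamma<\tfrac12),\qquad n^{-2}h_n^{-4}\log n\quad(\gamma=\tfrac12),\qquad n^{-3\theta}h_n^{-4}\quad(\gamma>\tfrac12).$$
Theorem 3.1 and Corollary 2.1 therefore give the following ranges of $b$ for uniform equivalence throughout each class of models.

| Lifetime | Type of equivalence | Range from (1.1) | Exact range |
|---|---|---|---|
| finite mean | mean | $b<\theta/4$ | $b\le\theta/2$ |
| finite variance, $\gamma<1/2$ | mean square | $b<\theta/4$ | $b\le2/(3+2\gamma)$ |
| finite variance, $\gamma=1/2$ | mean square | $b<1/6$ | $b<1/2$ |
| finite variance, $\gamma>1/2$ | mean square | $b<\theta/4$ | $b\le3\theta/4$ |
| bounded | either | $b<\theta/4$ | $b<\theta$ |

For necessity in the last row, take $F_0$ uniform and $\bar H=\bar F_0^\gamma$.

## 4. ALMOST SURE EQUIVALENCE

The iterated logarithm in (1.1) is absent from the sharp bounds in mean. It does appear in the almost sure behavior, although without the square root. Put $\ell_n=\log\log n$, and for $0<\theta<1$ define
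$$\kappa=\int_0^\infty\Big\{\log(1-\theta+\theta e^{-1/y})+\frac\theta{1+y}\Big\}dy,\qquad L_\theta=(e/\theta)^\theta e^\kappa.$$
The integrand is bounded and is $O(y^{-2})$ at infinity. The Koziol–Green model is $\bar H=\bar F_0^\gamma$ with $\gamma>0$. In this model $\pi(x)=x^\theta$, where $\theta=1/(1+\gamma)$.

**THEOREM 4.1.** (a) There is an absolute constant $C$ such that, under (F.1), $\limsup J_n/\pi(\ell_n/n)\le C$ almost surely.

(b) In the Koziol–Green model, $\limsup\,(n/\ell_n)^\theta J_n=L_\theta$ almost surely.

The almost sure results of Csörgő (1996) and Giné and Guillou (1999) describe the product-limit estimator up to an order statistic $Z_{n-k_n}$ with $k_n\to\infty$. Theorem 4.1 concerns the last observation itself.

**COROLLARY 4.1.** (a) Under (h.1), (K.1), (K.3) and $T_F<\infty$,
$$\sup_p|D_n(p)|=O(\pi(\ell_n/n)/h_n)\quad\text{almost surely}.$$

(b) Assume the Koziol–Green model and (K.1)–(K.4), and let $h_n=a(\ell_n/n)^\theta$ with $a>0$. Then $\limsup_n\sup_p|D_n(p)|>0$ almost surely. If $2a<L_\theta$, then almost surely
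$$Q_n^*(1-h_n)=0\quad\text{and}\quad Q_n(1-h_n)=Z_n\quad\text{for infinitely many }n.$$
If $2a>L_\theta$, then almost surely $Q_n^*$ has no zero in $[h_n,1-h_n]$ for large $n$.

**PROOF.** Part (a) and the first claim of (b) follow from Theorem 4.1, Lemma 2.1 and the bounds
$$Z_nJ_n(J_n\wedge h)/h^2\le B_n\le Z_nJ_n/h.$$
If $J_n\ge2h_n$, then $(1-2h_n,1)\subset(S_{n-1},S_n)$, which gives the two stated values. If $J_n<2h_n$, every open subinterval of $(0,1)$ of length $2h_n$ contains an $S_i$ with $s_i>0$. In that case $Q_n^*>0$ on $[h_n,1-h_n]$. ∎

Thus $(\ell_n/n)^\theta$ is the critical order of the bandwidth for almost sure uniform equivalence in bounded Koziol–Green models. When $2a<L_\theta$, the failure occurs at a point whose kernel window lies wholly inside $[0,1]$, so it is not caused by truncation of the kernel at the boundary.

The proof of Theorem 4.1 uses a maximal inequality. Its leave-one-out argument follows the reverse-time method of Stute and Wang (1993).

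**LEMMA 4.1.** For $\lambda\ge1$ and $y>0$, $\ P(\sup_{m\ge n}J_m>y)\le y^{-\lambda}EJ_n^\lambda$.

**PROOF.** For a fixed string $\delta_1,\dots,\delta_m$, let $j_m=\prod_{i=2}^m(1-\delta_i/i)$. Let $\Sigma_m$ be the sum of the corresponding products for the $m$ strings obtained by deleting one entry. Then $\Sigma_2=2\ge2j_2$. For $m\ge3$, separating the deletion of the last entry from the others gives
$$\Sigma_m=\Big(1-\frac{\delta_m}{m-1}\Big)\Sigma_{m-1}+j_{m-1}.$$
By induction, $\Sigma_m\ge(m-\delta_m)j_{m-1}=mj_m$.

Let $\mathcal E_m$ be generated by the ordered sample of the first $m$ pairs $(X_i,\Delta_i)$ and by all later pairs. Exchangeability gives $E(J_{m-1}\mid\mathcal E_m)=\Sigma_m/m\ge J_m$. So $J_m^\lambda$ is a reverse submartingale, and Doob's inequality applies. ∎

**PROOF OF THEOREM 4.1.** (a) Apply Lemmas 2.2 and 4.1 with $n=2^k$ and $\lambda=\log k$, where $k\ge3$:
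$$P\Big(\sup_{m\ge2^k}J_m>e^2C_0\,\pi(2^{-k}\log k)\Big)\le k^{-2}.$$
For large $k$ and $2^k\le m<2^{k+1}$, (1.2) gives $\pi(2^{-k}\log k)\le3\pi(\ell_m/m)$. The Borel–Cantelli lemma finishes the argument.

(b) Here $\bar H\,dF_0=\theta\,dF$, so the $\delta_j$ are independent Bernoulli variables with mean $\theta$. Chen, Hollander and Langberg (1982) used this fact to compute exact moments of the product-limit estimator. The passage from moments to tails below resembles the treatment of random Euler products by Granville and Soundararajan (2003).

The function $\psi(y)=\log(1-\theta+\theta e^{-1/y})$ is bounded and increasing. Also $e^{-\lambda/(j-1)}\le(1-1/j)^\lambda\le e^{-\lambda/j}$. Hence, uniformly in $n$ and $\lambda>0$,
$$\log EJ_n^\lambda=\sum_{j=2}^n\log\{1-\theta+\theta(1-1/j)^\lambda\}=\lambda\int_0^{n/\lambda}\psi(y)\,dy+O(1).$$
Put $\xi_n=\log\{(n/\ell_n)^\theta J_n\}$. Since $\int_0^x\psi=\kappa-\theta\log x+o(1)$ as $x\to\infty$, for each $z>0$
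$$\ell_n^{-1}\log Ee^{z\ell_n\xi_n}\longrightarrow\Psi(z)=z(\kappa+\theta\log z).\tag{4.1}$$

For the upper bound, note that $\Psi(1/\theta)=\theta^{-1}\log L_\theta-1$. Lemma 4.1 with $\lambda=\ell_n/\theta$ gives, for $\varepsilon>0$,
$$P\Big(\sup_{m\ge n}J_m>e^\varepsilon L_\theta(\ell_n/n)^\theta\Big)\le(\log n)^{-1-\varepsilon/\theta+o(1)}.$$
This is summable along $n=\lceil e^{\varepsilon k}\rceil$. The upper limit in (b) is therefore at most $e^{2\varepsilon}L_\theta$ almost surely, for every $\varepsilon>0$.

For the lower bound, fix $0<z<1/\theta$ and $\varepsilon>0$ with $z(\theta+\varepsilon)<1$, and put $y=\Psi'(z)$. Let $\tilde P_n$ have density proportional to $e^{z\ell_n\xi_n}$. By (4.1) and Markov's inequality, for sufficiently small $w>0$,
$$\tilde P_n\big(\pm(\xi_n-y)\ge\varepsilon\big)\le\exp\big[\ell_n\{\Psi(z\pm w)-\Psi(z)\mp wy-w\varepsilon+o(1)\}\big]\to0.$$
Since $\Psi(z)-zy=-\theta z$, returning to the original measure gives
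$$P(\xi_n>y-\varepsilon)\ge(\log n)^{-z(\theta+\varepsilon)+o(1)}.\tag{4.2}$$

Let $n_k=k^{3k}$ and $d_k=n_k-n_{k-1}\sim n_k$. Let $J_k'$ be the largest jump computed from observations $n_{k-1}+1,\dots,n_k$ alone. The $J_k'$ are independent, and $\log d_k=k^{1+o(1)}$. By (4.2) and the second Borel–Cantelli lemma, almost surely
$$(d_k/\ell_{d_k})^\theta J_k'>e^{y-\varepsilon}\quad\text{for infinitely many }k.$$

Now add the first $n_{k-1}$ observations to this block, one at a time. Each has a uniformly distributed rank in the enlarged sample, so Lemma 2.3 gives
$$E|\log(J_{n_k}/J_k')|\le\frac{2n_{k-1}(1+\log n_k)}{d_k}=O(k^{-2}\log k).$$
This is summable, so $J_{n_k}/J_k'\to1$ almost surely. The upper limit in (b) is therefore at least $e^{y-\varepsilon}$. Let $\varepsilon\downarrow0$ and then $z\uparrow1/\theta$. Since $\Psi'(1/\theta)=\log L_\theta$, the proof is complete. ∎
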